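# Existence of Unmatched Control Lyapunov Functions for Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work asks when control Lyapunov functions (clf's) for the individual models of a smooth, time-invariant, linearly parameterized system can be replaced by one function that is smooth in the parameter, i.e., by an unmatched control Lyapunov function (uclf). A planar polynomial system is given whose models are all smoothly stabilizable but which has no decrescent uclf, even a time-varying one. On a compact convex parameter set, an uclf with bounds uniform in time is shown to exist if and only if the models have clf's of the same kind with common upper and lower bounds. No continuity in the parameter is assumed, but the uclf may have to depend on time. Finally, if every model has a time-invariant clf and a stabilizable linearization, one extra integrator always yields a time-invariant uclf on the whole parameter space.

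## I. Introduction

Certainty equivalence design begins with one stabilizing controller for each model. An adaptation law then moves through this family, so the family is usually assumed to depend regularly on the parameter [1]–[3]. Lopez and Slotine [1] express this assumption through the uclf. They state that an uclf exists exactly when every model is stabilizable [1, Prop. 1]. Their argument supplies a clf for each parameter value, but does not address whether these functions fit together. That question is the subject of this work.

For linear systems they do fit together, because the stabilizing solution of the Riccati equation is smooth in the data [4]. For a single nonlinear system, continuous feedback can be topologically obstructed [5], [6], and time dependence removes some obstructions [6], [7]. Different feedbacks for one system can also be joined by discontinuous or hybrid laws [8], [9]. Kvalheim [10] recently proved extension theorems for families of stable vector fields and Lyapunov functions, without the constraint that the fields come from a given plant. These results do not decide when an uclf exists.

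The main contribution of this work is an answer for the regulation of smooth time-invariant plants. It has three parts.

1. Stabilizability of every model does not imply the existence of a decrescent uclf, and hence of a time-invariant or periodic one (Theorem 3). The counterexample has two states, one input and one parameter.
2. On a compact convex parameter set, a uniform uclf (Definition 1) exists if and only if the models have uniform clf's with common upper and lower bounds (Theorem 1). The uclf may have to depend on time even when these clf's are quadratic (Proposition 1).
3. If every model has a time-invariant clf and a stabilizable linearization, common bounds can be dispensed with by giving up decrescence or by adding one scalar state (Theorem 2).

Several tools are borrowed. The input vector field of the counterexample is Artstein's [5], Lemma 1 is a classical covering argument [11], and the converse Lyapunov constructions follow Massera [12]. The nested invariant sets recall patchy feedback [8]. Scanning controllers with a scalar state is an idea from universal stabilization [13], [14].

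*Notation:* Smooth means $C^\infty$, and $|\cdot|$ is the Euclidean norm. The class $\mathcal K_\infty$ consists of the continuous, strictly increasing, unbounded functions on $\mathbb R_+$ that vanish at zero. A cutoff is a smooth function with values in $[0,1]$.

## II. Problem Formulation

Consider

$$\dot x=f(x)-\Delta(x)^\top\theta+B(x)u, \tag{1}$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $\theta\in\Theta$. The set $\Theta$ is either $\mathbb R^p$ or a compact convex subset with nonempty interior. The maps $f,\Delta,B$ are smooth, $f(0)=0$ and $\Delta(0)=0$. System (1) at a fixed parameter value is called *model* $\theta$. For a function $V(x,\theta,t)$, write

$$\dot V=\frac{\partial V}{\partial t}+\frac{\partial V}{\partial x}\left[f-\Delta^\top\theta+Bu\right].$$

Only the existence of an uclf is studied. No claim is made about a particular adaptation law.

## III. Existence of Unmatched Control Lyapunov Functions

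### A. Overview

The bounds required of an uclf are first made explicit. Two combinatorial lemmas then lead to a necessary and sufficient condition for a uniform uclf. The section ends with two ways of proceeding when that condition fails.

### B. Uniform Unmatched Control Lyapunov Functions

**Definition 1.** A smooth function $V:\mathbb R^n\times\Theta\times\mathbb R\to\mathbb R_+$ with $V(0,\theta,t)=0$ is an *uclf on* $\Theta$ if, on each compact set of parameters, there are $\alpha_1,\alpha_3\in\mathcal K_\infty$ with

$$V\ge\alpha_1(|x|),\qquad \inf_u\dot V\le-\alpha_3(|x|).$$

- It is *decrescent* if, on each such set, $V\le\alpha_2(|x|)$ for some $\alpha_2\in\mathcal K_\infty$.
- It is *uniform* if it is decrescent and $\dot V\le-\alpha_3(|x|)$ under a feedback $k(x,\theta,t)$ that is smooth for $x\ne0$. Here $k$ and the first $(x,\theta)$-derivatives of $V$ and $k$ must be bounded, uniformly in $t$, on compact subsets of $\{x\neq0\}\times\Theta$.

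A function $V(x,t)$ with these properties at a single parameter value is a *clf* (decrescent clf, uniform clf) of that model.

This is the uclf of [1], with positivity and radial unboundedness read uniformly in $t$ and locally uniformly in $\theta$. Since $\dot V$ is affine in $u$, a partition of unity always gives a feedback, smooth for $x\ne0$, with $\dot V\le-\alpha_3(|x|)/2$ [5]. Hence every time-invariant or periodic clf or uclf is uniform.

**Lemma 1.** *Let $\mathcal U$ be an open cover of a compact set $K\subset\mathbb R^p$. There are finite families $\mathcal C_0,\dots,\mathcal C_p$ of compact boxes that together cover $K$, such that each box lies in a member of $\mathcal U$ and the boxes within each family are pairwise disjoint.*

*Proof.* Choose $h>0$ so small that every box of side at most $h$ meeting $K$ lies in a member of $\mathcal U$. Let $U_i\subset\mathbb R$ be the open $\frac{h}{4(p+1)}$-neighborhood of $\frac{ih}{p+1}+h\mathbb Z$. Let $\mathcal C_i$ consist of the components of $(\mathbb R\setminus U_i)^p$ that meet $K$. The $p+1$ sets $U_i$ are disjoint, so one of them contains none of the $p$ coordinates of a given point. ∎

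If a feedback is assigned to each box of $\mathcal C_i$, cutoffs in $\theta$ with disjoint supports combine them into one feedback. It is smooth in $\theta$ and agrees with the assigned feedback on each box.

**Lemma 2.** *Given positive numbers $\ell_j$, $j\in\mathbb Z$, there are closed time intervals, called $j$-sweeps, with the following properties.*

1. *Each $j$-sweep has length at least $\ell_j$.*
2. *Distinct sweeps whose indices differ by at most two are disjoint.*
3. *For each $j$ there is $\Pi_j$ such that every interval of length $\Pi_j$ contains a $j$-sweep.*

*Proof.* List $\mathbb Z$ as $0,1,-1,2,-2,\dots$. Indices differing by at most two have positions differing by at most four. Choose nondecreasing $L_\nu$ at least as large as the length required at position $\nu$. Choose $P_\nu>2L_{\nu+4}$ with $P_{\nu+1}\ge6P_\nu$.

Give position $\nu$ the slots $[sP_\nu,sP_\nu+L_\nu]$, $s\in\mathbb Z$. Its sweeps are those slots that meet no slot of positions $\nu+1,\dots,\nu+4$. This gives 1 and 2.

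Five consecutive slots of $\nu$ span less than $5P_\nu$. For $1\le d\le4$, the gaps between slots of $\nu+d$ exceed $5P_\nu$, so this span meets at most one of them. That slot is shorter than $P_\nu-L_\nu$, so it meets at most one of the five. At least one of the five is therefore a sweep, and 3 holds with $6P_\nu$. ∎

**Theorem 1.** *Let $\Theta$ be compact. System (1) has a uniform uclf on $\Theta$ if and only if there are $\alpha_1,\alpha_2\in\mathcal K_\infty$ such that every model $\vartheta\in\Theta$ has a uniform clf $V^\vartheta$ with*

$$\alpha_1(|x|)\le V^\vartheta(x,t)\le\alpha_2(|x|). \tag{2}$$

*Proof.* "⇒": Take $V^\vartheta=V(\cdot,\vartheta,\cdot)$.

"⇐": Let $k^\vartheta$ be the feedback belonging to $V^\vartheta$. A stabilizing feedback that is smooth in $\theta$ is built first, and the uclf is obtained from its trajectories.

*Step 1: Annuli.* Choose levels $c_l$, $l\in\mathbb Z$, increasing from $0$ to $\infty$, with $\alpha_1^{-1}(c_l)<\alpha_2^{-1}(c_{l+1})$. The annuli

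$$A_l=\{\alpha_2^{-1}(c_l)\le|x|\le\alpha_1^{-1}(c_l)\}$$

are disjoint and ordered outward. Let $A[l,l']$ be the smallest closed annulus centered at the origin that contains $A_l$ and $A_{l'}$. By (2), for all $\vartheta,\vartheta'$, all times and $l\le l'$,

$$\{c_l\le V^\vartheta\le c_{l'}\}\subset A[l,l'],\qquad \{V^\vartheta\le c_l\}\subset\{V^{\vartheta'}<c_{l+1}\}. \tag{3}$$

Put $q=p+1$. For $j\in\mathbb Z$ and $0\le i\le p$, define

$$\mathrm{lo}(j,i)=2qj+i,\qquad \mathrm{hi}(j,i)=2qj+3q+i,\qquad Z_j=A[2qj,\,2qj+4q-1].$$

Every integer occurs exactly once among the numbers $\mathrm{lo}(j,i)$ and $\mathrm{hi}(j,i)$.

*Step 2: Feedbacks for one zone.* Fix $j$ and $\vartheta$. Replacing $\vartheta$ by $\theta$ in the plant changes $\dot V^\vartheta$ by $O(|\theta-\vartheta|)$ on $Z_j$, uniformly in $t$. So under $k^\vartheta$ the derivative $\dot V^\vartheta$ has a negative upper bound on $Z_j$, for all $t$ and all $\theta$ in a neighborhood of $\vartheta$.

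Apply Lemma 1 to these neighborhoods. It gives feedbacks $k_{j0},\dots,k_{jp}$, smooth in $(x,\theta,t)$ for $x\ne0$, and a number $\mu_j>0$. For every $\theta\in\Theta$ there are an index $i(j)$ and a function $V_j$ among the $V^\vartheta$ such that

$$\dot V_j\le-\mu_j\quad\text{whenever }x\in Z_j\text{ and }u=k_{j,i(j)}(x,\theta,t). \tag{4}$$

*Step 3: The feedback.* Using cutoffs in $x$, choose $g(x,\theta,t)$ equal to $k_{ji}$ on $A_{\mathrm{lo}(j,i)}$ and on $A_{\mathrm{hi}(j,i)}$, for all $j,i$. Let $\beta_{ji}(x)$ be a cutoff that

- equals one on $A[\mathrm{lo}(j,i),\mathrm{hi}(j,i)]$,
- vanishes on and inside $A_{\mathrm{lo}(j,i)-1}$, and
- vanishes on and outside $A_{\mathrm{hi}(j,i)+1}$.

Put $T_j=c_{2qj+4q}/\mu_j$ and apply Lemma 2 with $\ell_j=q(T_j+1)$. In the interior of each $j$-sweep place smooth pulses $\tau_{j0}(t),\dots,\tau_{jp}(t)\in[0,1]$, in this order and with disjoint supports. Each pulse equals one on an interval of length $T_j$. Outside the $j$-sweeps, set $\tau_{ji}=0$. Define

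$$\kappa=g+\sum_{j,i}\tau_{ji}(t)\,\beta_{ji}(x)\,(k_{ji}-g). \tag{5}$$

The sum is locally finite for $x\ne0$, so $\kappa$ has the smoothness and bounds required in Definition 1. A closed-loop solution that reaches the origin is held there.

*Step 4: Effect of one sweep.* Fix $\theta$ and define the time-dependent sets

$$D_j=\{V_j\le c_{\mathrm{hi}(j,i(j))}\},\qquad E_j=\{V_j\le c_{\mathrm{lo}(j,i(j))}\}.$$

By (3), $E_j\subset D_{j-1}\subset D_j$.

*Claim: a solution that is in $D_j$ when a $j$-sweep starts stays in $D_j$ during the sweep and ends it in $E_j$.*

Write $i=i(j)$. During this sweep only terms of (5) with first index $j$ act on $Z_j$. Indeed, the sweeps $j\pm1$ are off, and the cutoffs of more distant zones vanish on $Z_j$.

For $i'<i$, the cutoff $\beta_{ji'}$ vanishes on $A_{\mathrm{hi}(j,i)}$. Thus $\kappa=k_{ji}$ on that annulus until pulse $i$ ends, and by (4) the solution stays in $D_j$. While $\tau_{ji}=1$, one has $\kappa=k_{ji}$ on all of $D_j\setminus E_j$, so the solution reaches $E_j$ within time $T_j$. For $i'>i$, the cutoff $\beta_{ji'}$ vanishes on $A_{\mathrm{lo}(j,i)}$. Thus $\kappa=k_{ji}$ on that annulus from pulse $i$ to the end of the sweep, and the solution stays in $E_j$. This proves the claim.

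*Step 5: Uniform convergence.* Call a time *$j$-quiet* if it is interior to no $j$-sweep and no $(j+1)$-sweep. At such times $\kappa=g$ on $A_{\mathrm{hi}(j,i(j))}$, so solutions cannot leave $D_j$ during $j$-quiet intervals.

Suppose $x\in D_j$ at a $j$-quiet time. By the claim, a $j$-sweep keeps the solution in $D_j$. A $(j+1)$-sweep keeps it in $D_{j+1}$ and returns it to $E_{j+1}\subset D_j$. Hence it stays in $D_{j+1}$ forever, and is in $D_j$ at every later $j$-quiet time.

Within time $\Pi_j$ a complete $j$-sweep occurs. It ends at a $(j-1)$-quiet time with $x\in E_j\subset D_{j-1}$, and the argument repeats with $j-1$.

Given $R>0$, let $a$ be the least integer with $\alpha_2(R)\le c_{2qa+3q}$. The ball of radius $R$ lies in $D_j$ for all $j\ge a$. By property 2 of Lemma 2, every time is $j$-quiet for some $j\in\{a,a+1,a+2\}$. Therefore, for all $\theta\in\Theta$, all $t_0$ and all $|x(t_0)|\le R$,

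$$|x(t)|\le\omega(R)\ \text{ for }t\ge t_0,\qquad |x(t)|\le\varepsilon\ \text{ for }t\ge t_0+T(R,\varepsilon). \tag{6}$$

Here $\omega(R)=\alpha_1^{-1}(c_{2q(a+3)+4q})$ tends to zero with $R$, and $T(R,\varepsilon)$ is a finite sum of the $\Pi_j$.

*Step 6: The uclf.* Let $H(x,\theta,t)$ be the closed-loop vector field. Let $\chi$ be a cutoff equal to zero on $[0,\frac12]$ and to one on $[1,\infty)$. For $\nu\ge1$ put

$$w_\nu=\chi(2^\nu|x|)(1+|x|^2)(1+|H|^2),\qquad U_\nu(x,\theta,t)=\int_t^\infty w_\nu\,ds,$$

where the integral follows the solution starting from $x$ at time $t$.

Choose $\varrho>0$ with $\omega(2\varrho)<2^{-\nu-1}$. By (6), integration can be stopped once $|x|\le2\varrho$. In particular, $U_\nu=0$ on that ball. For initial data with $\varrho<|x|\le R$, let $t'$ be the first time the solution has norm $\varrho$. For nearby data $U_\nu=\int_t^{t'}w_\nu\,ds$, so $U_\nu$ is smooth. Moreover $t'-t\le T(R,\varrho)$, and until $t'$ the solution stays in $\{\varrho\le|x|\le\omega(R)\}$. Gronwall's inequality then bounds the first $(x,\theta)$-derivatives of $U_\nu$ on $\{|x|\le R\}$, uniformly in $t$.

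Choose $\varepsilon_\nu>0$ so small that both of the following are at most $2^{-\nu}$:

- the $C^\nu$ norm of $\varepsilon_\nu U_\nu$ on $\{|x|\le\nu,\ |t|\le\nu\}$;
- its first $(x,\theta)$-derivatives on $\{|x|\le\nu\}$, for all $t$.

Then $V=\sum_\nu\varepsilon_\nu U_\nu$ is smooth, vanishes at $x=0$, and has first $(x,\theta)$-derivatives bounded on balls uniformly in $t$. In particular it has an upper bound of class $\mathcal K_\infty$. Since $1+|H|^2\ge2|\dot x|$ and solutions tend to zero, under $u=\kappa$ one has

$$V\ge\sup_\nu 2\varepsilon_\nu(|x|-2^{-\nu}),\qquad \dot V\le-(1+|x|^2)\sum_{\nu:\,2^{-\nu}\le|x|}\varepsilon_\nu .$$

These give the remaining $\mathcal K_\infty$ bounds, so $V$ is a uniform uclf. ∎

**Remark 1.** Condition (2) asks for neither continuity in $\vartheta$ nor a common rate of decrease. It only limits how far a solution can travel outward while its clf decreases.

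### C. Removing the Common Bounds

Condition (2) can fail, as Section IV shows. The next result does not use it and allows an unbounded parameter set.

**Theorem 2.** *Suppose every model $\theta\in\mathbb R^p$ has a time-invariant clf and a stabilizable linearization at the origin. Then:*

*(a) System (1) has an uclf on $\mathbb R^p$, which need not be decrescent.*

*(b) System (1) augmented by $\dot\rho=u_0$, with scalar state $\rho$ and new input $u_0$, has a time-invariant uclf $V(x,\rho,\theta)$ on $\mathbb R^p$.*

The proof is in the Appendix. Under these hypotheses, part (a) recovers the existence claim of [1, Prop. 1], provided no bound on $V$ uniform in time is required.

## IV. Examples

### A. Example 1: Stabilizable Models Without a Decrescent uclf

Identify $x\in\mathbb R^2$ with $z=x_1+\mathrm ix_2$. With $u,\theta\in\mathbb R$, consider

$$\dot z=(|z|^2-1)z+\mathrm i z^2x_1\,(\theta|z|^2-x_2)+z^2u. \tag{7}$$

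This is a polynomial system of the form (1), and its linearization is $\dot z=-z$.

**Theorem 3.** *Every model of (7) is made globally asymptotically and locally exponentially stable by a smooth static feedback, and has a time-invariant clf. However, if $0<\theta<\frac12$, every decrescent clf of model $\theta$ satisfies*

$$\inf_{|x|=r,\ t}V(x,t)\ \le\ \sup_{|x|\le1,\ t}V(x,t)\qquad\text{for all }1\le r\le\frac1{2\theta}. \tag{8}$$

*Consequently (7) has no decrescent uclf on any interval $[0,\theta_0]$ with $\theta_0>0$.*

*Proof.* For $z\ne0$ put $\xi+\mathrm i\eta=z/|z|^2$, so that $1/z=\xi-\mathrm i\eta$. Then

$$\dot\xi=(1-|z|^2)\xi-u,\qquad \dot\eta=(1-|z|^2)\eta+x_1|z|^2(\theta-\eta). \tag{9}$$

*Stabilizability.* Let $N(\xi,\eta)$ be positively homogeneous of degree one, and smooth and positive away from zero. Then $W=N^{-2}$ is positive and homogeneous of degree two in $z$. Where $\partial N/\partial\xi\ne0$, the input can make $\dot W$ negative. Where $\partial N/\partial\xi=0$, Euler's identity gives $N=\eta\,\partial N/\partial\eta$, so $\eta\ne0$ and $\dot W=-2W\dot\eta/\eta$. It thus suffices to choose $N$ with $\dot\eta/\eta>0$ on $\{\partial N/\partial\xi=0\}$.

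For $\theta=0$, take $N=\sqrt{\xi^2+\eta^2}+\xi/\sqrt2$. The set in question is $x_1=-|z|/\sqrt2$, where

$$\dot\eta/\eta=1-|z|^2+|z|^3/\sqrt2\ \ge\ 19/27.$$

For $\theta\ne0$, choose $0<r_0\le\frac1{12}$ and $\phi$ with $\sin\phi=\theta r_0$ and $\cos\phi\ge\frac12$. Take $N=\sqrt{(\xi-\eta\cot\phi)^2+\eta^2}$. The set is now the line $z=se^{\mathrm i\phi}$, $s\in\mathbb R\setminus\{0\}$. There $\eta=\theta r_0/s$, and

$$\dot\eta/\eta=1-s^2+\left(\frac{s^4}{r_0}-s^3\right)\cos\phi .$$

This is at least $1-\frac14-\frac18$ for $|s|\le\frac12$, and at least $1+s^4\left(\frac1{2r_0}-6\right)\ge1$ for $|s|\ge\frac12$.

Near the origin, $u=0$ gives $\dot W=-2W+O(|z|^4)$. A partition of unity therefore yields a smooth feedback, zero near the origin, with $\dot W<0$ for $z\ne0$. This is the required stabilizer. Lemma 3 in the Appendix provides a smooth time-invariant clf.

*A one-way boundary.* Let $0<\theta<\frac12$. The set $D=\{\eta>\theta\}=\{\theta|z|^2<x_2\}$ is an open disk with center $z_*=\mathrm i/(2\theta)$. On $\partial D\setminus\{0\}$, (9) gives $\dot\eta=(1-|z|^2)\theta$ for every input. Hence a solution can enter $D$ only at a point with $|z|\le1$.

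*Winding.* Let $V$ be a decrescent clf of model $\theta$, with bounds $\alpha_1,\alpha_2,\alpha_3$. Choose $\delta\in(0,1)$ with $\alpha_2(\delta)<\alpha_1(1)$. Choose a feedback $k(x,t)$, smooth everywhere, with $\dot V\le-\alpha_3(\delta)/2$ for $|x|\ge\delta$. Along its solutions,

$$V(t)\le\max\{V(0)-\alpha_3(\delta)t/2,\ \alpha_2(\delta)\}.$$

So solutions exist for all $t\ge0$, and at some time the flow has carried the whole circle $\partial D$ into the unit disk. Since $|z_*|>1$, the winding number of this loop about $z_*$ has changed from one to zero. Therefore some solution starting on $\partial D$ passes through $z_*$.

At its last preceding time on $\partial D$, this solution has $|z|\le1$. From then on $V$ never exceeds $\sup_{|x|\le1,\,t}V$, because $V$ decreases outside the unit disk. On the way to $z_*$ the solution meets every circle $|x|=r$ with $1\le r\le1/(2\theta)$. This proves (8).

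A decrescent uclf on $[0,\theta_0]$ would now give $\alpha_1(1/(2\theta))\le\alpha_2(1)$ for all small $\theta>0$, with fixed $\alpha_1,\alpha_2$. This is impossible. ∎

**Remark 2.** For time-invariant $V(x,\theta)$, the conclusion holds even if the bounds in Definition 1 are required separately for each $\theta$. Choose $r$ for which (8) fails at $\theta=0$. By continuity it also fails for small $\theta>0$.

**Remark 3.** System (7) satisfies the hypotheses of Theorem 2. Hence decrescence cannot be added to part (a), and the extra state cannot be removed from part (b).

### B. Example 2: Common Bounds Without a Time-Invariant uclf

Consider, on $\Theta=[-2,2]$,

$$\dot x_1=-x_1\,a(x,\theta),\qquad \dot x_2=u,\qquad a=1+x_1^2+\theta x_1x_2-(x_2^2-x_1^2)^2. \tag{10}$$

**Proposition 1.** *Every model of (10) has one of the two functions $V_\pm=x_1^2+(x_2\mp x_1)^2$ as a clf. The system has a uniform uclf on $\Theta$, but no time-invariant one.*

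*Proof.* Off the line $x_2=\pm x_1$, one has $\inf_u\dot V_\pm=-\infty$. On it, $a=1+(1\pm\theta)x_1^2$, so $\dot V_\pm\le-2V_\pm$ whenever $\pm\theta\ge-1$. Theorem 1 then gives a uniform uclf.

Suppose $V(x,\theta)$ is a time-invariant uclf. Then $\partial V/\partial x_2\ne0$ wherever $\dot x_1=0$ and $x\ne0$. On the axis $x_1=0$, positivity of $V$ forces $\partial V/\partial x_2$ to have the sign of $x_2$. It remains to join $(x_1,x_2,\theta)=(0,1,0)$ to $(0,-1,0)$ within $\{a=0\}$, a set on which $x\neq0$.

1. With $\theta=0$ and $x_2>0$, follow $x_2^2=x_1^2+\sqrt{1+x_1^2}$ to $x_1=2$.
2. With $x_1=2$, decrease $x_2^2$ from $4+\sqrt5$ to $4-\sqrt5$, taking $\theta=\big((x_2^2-4)^2-5\big)/(2x_2)\in[-2,0]$.
3. With $\theta=0$, follow $x_2^2=x_1^2-\sqrt{1+x_1^2}$ until $x_2=0$.
4. Return along the mirror image under $(x_2,\theta)\mapsto(-x_2,-\theta)$.

Along this path $\partial V/\partial x_2$ changes sign without vanishing, a contradiction. ∎

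## V. Concluding Remarks

For smooth time-invariant plants, a decrescent uclf is a strictly stronger hypothesis than stabilizability of each model. On a compact convex parameter set, what separates uniform clf's from a uniform uclf is exactly a common pair of bounds. Under the hypotheses of Theorem 2, one extra state removes that requirement for any number of parameters. It remains open whether Theorem 1 holds on unbounded parameter sets with locally common bounds, and when its uclf can be chosen periodic. The analogous question for the unmatched control contraction metrics of [1] is not treated here.

## VI. Appendix

### A. A Converse Lyapunov Formula

**Lemma 3.** *Let $H(y,\theta,t)$ and $H_0(y,\theta)$ be smooth and vanish at $y=0$, with $\frac{\partial H_0}{\partial y}(0,\theta)$ Hurwitz for all $\theta$. Suppose that for each initial condition $(y,\theta,t)$ there is a time $t'$ such that all solutions of $\dot y=H$ with nearby data exist for all later times, obey $\dot y=H_0$ after $t'$, and tend to zero. Then*

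$$V(y,\theta,t)=\int_t^\infty|y(s)|^2\left(1+|\dot y(s)|^2\right)ds$$

*is smooth, vanishes at $y=0$, and satisfies $V\ge\frac23|y|^3$ and $\dot V\le-|y|^2$. It is time-invariant if $H$ is.*

*Proof.* Near $y=0$, the flow of $H_0$ and each of its $(y,\theta)$-derivatives decay exponentially, locally uniformly in $\theta$. This follows by induction on the variational equations, since all $\theta$-derivatives of $H_0$ vanish at $y=0$. The tail of the integral is therefore smooth, and the rest is over a finite interval. The lower bound follows from $1+|\dot y|^2\ge2|\dot y|$. The other statements are immediate. ∎

### B. Proof of Theorem 2

*Normalization.* Let $P(\theta)\succ0$ be the stabilizing solution of the Riccati equation for the linearization, with identity weights. It is smooth in $\theta$ by the implicit function theorem. Under $u=-B(0)^\top Px$, the function $x^\top Px$ decays exponentially on $\{x^\top Px\le r(\theta)^2\}$ for some smooth $r(\theta)>0$.

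Apply this preliminary feedback and use $P^{1/2}x/r$ as the new state, again called $x$. The plant becomes

$$\dot x=F(x,\theta)+G(x,\theta)u,\qquad x^\top F\le-\lambda(\theta)|x|^2\ \text{ for }|x|\le1,$$

with $F(0,\theta)=0$ and $\lambda$ continuous and positive. These changes preserve clf's and uclf's.

*Stages.* Let $\Theta_j=[-j,j]^p$ and $R_1=2$. Given $R_j$ and $\vartheta\in\Theta_j$, take a time-invariant clf $V$ of model $\vartheta$ and its feedback $k$. Choose levels $0<\varepsilon<c$ with

$$\{V\le\varepsilon\}\subset\{|x|<\tfrac12\},\qquad\{|x|\le R_j\}\subset\{V<c\}.$$

Under $k$, the derivative $\dot V$ has a negative upper bound on $\{\varepsilon\le V\le c\}$ for all $\theta$ in a neighborhood of $\vartheta$. Keep finitely many of these designs whose neighborhoods cover $\Theta_j$. Choose $R_{j+1}\ge R_j+3$, $T_j\ge1$, and $\delta_j>0$ strictly decreasing in $j$, so that each kept design satisfies

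$$\{\varepsilon\le V\le c\}\subset\{2\delta_j\le|x|\le R_{j+1}-2\},\qquad\dot V\le-c/T_j\ \text{ on }\{\varepsilon\le V\le c\}.$$

Group the stages into blocks $j_0,\dots,j_0+p$. Apply Lemma 1 on $\Theta_{j_0}$ to the common refinement of the block's covers, and use $\mathcal C_i$ for stage $j_0+i$. This gives feedbacks $k_j(x,\theta)$, smooth for $x\ne0$. Every $\theta$ has infinitely many *good* stages $j$, meaning that $\theta\in\Theta_j$ and $k_j(\cdot,\theta)$ is the feedback of a stage-$j$ design valid at $\theta$.

*Feedback.* Choose a smooth $g(x,\theta)$ that vanishes on the unit ball and equals $k_j$ on $\{R_j\le|x|\le R_{j+1}-2\}$ for every $j$. Let $\beta_j$ be a cutoff equal to one on $\{2\delta_j\le|x|\le R_{j+1}-2\}$ and supported in $\{\delta_j<|x|<R_{j+1}\}$. Let $M_j$ bound $|F|+|G\beta_jk_j|$ for $|x|\le1$ and $\theta\in\Theta_j$.

Choose times $0=t_1<t_2<\cdots$ and cutoffs $\tau_j(t)$ supported in $[t_j,t_{j+1}]$. On that interval, $\tau_j$ successively

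1. rises to one and stays there for time $T_j$;
2. falls to zero in time less than $1/(2M_j)$;
3. stays at zero for a time $S_j$ with $e^{-\lambda(\theta)S_j}\le\delta_{j+1}/3$ on $\Theta_j$.

Put $\kappa(x,\theta,t)=g+\sum_j\tau_j\beta_j(k_j-g)$. This function is smooth.

*Part (a).* Given $(x_0,\theta,t_0)$, choose a good $j$ with $t_j>t_0$ and $R_j>|x_0|$. Let $V,\varepsilon,c$ belong to its design. At all times up to $t_{j+1}$ one has $\kappa=k_j$ on $\{V=c\}$, so the solution stays in the compact set $\{V\le c\}$.

Phase 1 of stage $j$ brings it into $\{V\le\varepsilon\}$. Phase 2 is too short for it to leave the unit ball. In phase 3 the input is zero on that ball, so

$$|x(t_{j+1})|\le\delta_{j+1}/3. \tag{11}$$

During stage $j+1$ the input vanishes on $\{|x|\le\delta_{j+1}\}$. Its phase 3 gives (11) again, with $j+1$ in place of $j$. By induction the input is zero forever after $t_{j+1}$. The same holds for nearby initial data, which satisfy $|x(t_{j+1})|<\delta_{j+1}$ and $\theta\in\Theta_{j+1}$. Lemma 3 with $H_0=F$ proves (a).

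*Part (b).* Let $\delta(\rho)>0$ be smooth, nonincreasing and constant for $\rho\le0$, with $\delta(t_j)=\delta_j/3$. Then $\kappa(x,\theta,\rho)=0$ whenever $|x|\le3\delta(\rho)$. Let $\sigma$ be a cutoff equal to zero on $(-\infty,1]$ and to one on $[2,\infty)$. Use

$$u=\kappa(x,\theta,\rho),\qquad u_0=\sigma\!\left(\frac{|x|}{\delta(\rho)}\right)-\rho\left[1-\sigma\!\left(\frac{2|x|}{\delta(\rho)}\right)\right].$$

Let $\mathcal T=\{|x|\le\delta(\rho)\}$. On its boundary $\dot\rho=0$ and $|x|$ strictly decreases, so $\mathcal T$ is forward invariant. Within $\mathcal T$, the state $x$ tends to zero and $\delta(\rho)$ does not decrease. Hence eventually $\dot\rho=-\rho$, and $(x,\rho)\to0$.

Suppose a solution never enters $\mathcal T$. Then $0\le\dot\rho\le1$, and $\dot\rho=1$ when $|x|\ge2\delta(\rho)$, in particular when $|x|\ge\frac12$. Choose a good $j$ with $t_j>\rho(0)$ and $R_j>|x(0)|$. As in (a), $x$ stays in $\{V\le c\}$ while $\rho\le t_{j+1}$. There are two cases.

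- *$\rho$ reaches $t_{j+1}$.* Phases 1 and 3 last at least as long as in (a). In phase 2, the time spent in $\{|x|\ge\frac12\}$ is still less than $1/(2M_j)$. So $|x|\le\delta_{j+1}/3=\delta(t_{j+1})$ when $\rho=t_{j+1}$, and the solution is in $\mathcal T$.
- *$\rho$ never reaches $t_{j+1}$.* Then the solution exists for all time and $\rho$ increases to a limit $\rho_\infty$. At some sufficiently late time $\dot\rho<1$ and $|x|<2\delta(\rho)<3\delta(\rho_\infty)$. From then on $u=0$, so $x\to0$ and the solution enters $\mathcal T$.

Both cases contradict the supposition, so every solution tends to the origin. Near the origin the closed loop is $\dot x=F$, $\dot\rho=-\rho$, whose Jacobian is Hurwitz. Lemma 3 with $H_0=H$ proves (b). ∎
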